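# When Do Expected Singular Values Determine the Spikes of a Wishart Matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spikes of a spiked Wishart distribution can be chosen by fitting its expected singular values to a target. Here, we ask whether the $k$ largest expected singular values determine $k$ spikes. For large matrices they do, for every $k$, when the spikes are at least 1 and stay a fixed distance below the threshold for producing an outlier. In general they do not: for every $k\ge5$, two different sets of spikes, all larger than 1, give exactly the same $k$ expectations. For odd $k$, we locate a sign change of the Jacobian at distance of order $n^{-2/(2k-1)}$ below the threshold, with an explicit constant. The results also hold for expected eigenvalues and for the pseudo-Wishart distribution.

## Introduction

Let $\mathbf G$ be an $m\times n$ matrix with independent centered normal entries. The entries of the first $k$ rows have variances $a_1,\dots,a_k$, called the spikes, and all others have variance 1. Then $\mathbf W=\mathbf G\mathbf G^T$ is a spiked Wishart matrix. Recently, (Brooks 2024) used a banded model to sample the singular values of $\mathbf G$, differentiate them with respect to the spikes, and fit their expectations to target values. With a sparse solver, that model is well suited to computing just the top few singular values. It is then natural to fit $k$ spikes to the top $k$ expectations, and to ask whether an exact fit is unique.

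The known limit theorems answer this only in part. Each spike above the threshold $c=1+\sqrt{m/n}$ produces an outlier whose limiting location determines it (Baik, Ben Arous, and Péché 2005; Baik and Silverstein 2006). Spikes more than order $n^{-1/3}$ below the threshold leave no trace in the limit law of the top eigenvalues (Bloemendal and Virág 2016). A fixed spike between 1 and $c$ cannot even be detected consistently from the whole spectrum of one sample (Onatski, Moreira, and Hallin 2013). The closest fitting method, that of (Ledoit and Wolf 2015), matches quantiles of the limiting spectral law, which does not see finitely many spikes. We know of no earlier study of uniqueness for the exact expectations.

Here, we show that the answer depends on how close the spikes come to the threshold. Spikes in $[1,c-\varepsilon]$, for fixed $\varepsilon$, are determined once the matrix is large (Theorem 2). However, uniqueness fails for every $k\ge5$ when a spike may approach $c$ (Theorem 3). For example, if $m=n$ and $k=5$, and four of the spikes are slightly above 1, then the Jacobian determinant changes sign when the largest spike is near
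$$2-2^{2/3}n^{-2/9}.$$
This is far outside the critical window of width $n^{-1/3}$. Both results come from an expansion of the Jacobian (Theorem 1), which we derive from an exact recursion.

## Preliminaries

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf W$. Fix $L\ge k$, and let $s=1/2$ for singular values or $s=1$ for eigenvalues. We study the smooth symmetric map
$$F(a)=(\mathbb E\lambda_1^s,\dots,\mathbb E\lambda_L^s),\qquad a\in(0,\infty)^k .$$
Throughout, $n\to\infty$ and $\rho:=\sqrt{m/n}\to\rho_0\in(0,\infty)$. We write $c=1+\rho$, $t_i=a_i-1$ and $\partial_i=\partial/\partial a_i$. Constants implied by $\lesssim$ may depend on fixed indices and orders of differentiation, but not on $n$.

To disprove uniqueness, we use the fact that an injective $C^1$ map from a connected open subset of $\mathbb R^k$ to $\mathbb R^k$ has constant local degree. Its Jacobian determinant therefore cannot take both signs.

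Center the eigenvalues at the edge $nc^2$ by setting $z_\ell=\frac{c^2}{s}\big((\lambda_\ell/nc^2)^s-1\big)$. Then
$$\lambda/n=c^2+z+\kappa z^2,\qquad \lambda\,\frac{dz}{d\lambda}=c^2+sz,\tag{1}$$
where $\kappa=1/(4c^2)$ if $s=1/2$ and $\kappa=0$ if $s=1$. For $p\ge0$, define vectors in $\mathbb R^L$ by
$$\mu_p=(\mathbb Ez_\ell^p)_{\ell\le L},\qquad J_{i,p}=\frac n{p+1}\,\partial_i\mu_{p+1}.$$
Up to a common positive factor, $J_{1,0},\dots,J_{k,0}$ are the columns of the Jacobian $DF$. We write $\mu_p^0$ for $\mu_p$ at $a=(1,\dots,1)$.

We use two results of (Ramírez, Rider, and Virág 2011, Theorems 1.2 and 1.4). Let $\Lambda_1<\Lambda_2<\cdots$ be the Dirichlet eigenvalues of $-d^2/dt^2+t+2B'_t$ on the half-line, where $B$ is a Brownian motion.

1. Without spikes, $n^{2/3}(z_1,\dots,z_L)$ converges in law to $-b(\Lambda_1,\dots,\Lambda_L)$ for a constant $b>0$.
2. The count $N(x)=\#\{\ell:\Lambda_\ell<x\}$ has the law of the number of explosions to $-\infty$ of $dp=(t-p^2)\,dt+2\,dB$. This diffusion starts from $+\infty$ at time $-x$ and restarts from $+\infty$ after each explosion.

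Without spikes, the ordered nonzero singular values have a log-concave joint density, proportional to $\prod_{i<j}(d_i^2-d_j^2)\prod_i d_i^{|m-n|}e^{-d_i^2/2}$. Their marginals are log-concave by Prékopa's theorem, and a tight family of log-concave laws has uniformly exponential tails. So, as in (Baslingker, Krishnapur, and Madiman 2024), all moments converge:
$$n^{2p/3}\mu_p^0\to(-b)^p(\mathbb E\Lambda_\ell^p)_{\ell\le L}.\tag{2}$$

**Lemma 1.** *The determinant $\det[\mathbb E\Lambda_\ell^q]_{1\le\ell\le L,\,0\le q<L}$ is positive. Hence $\mu_0^0,\dots,\mu^0_{L-1}$ is a basis of $\mathbb R^L$ for large $n$.*

Let $\pi_\ell(x)=\mathbb P(N(x)=\ell)$, so that $\mathbb E\Lambda_{\ell+1}^q-\mathbb E\Lambda_\ell^q=\int qx^{q-1}\pi_\ell(x)\,dx$. After subtracting consecutive rows, Andréief's identity shows that the determinant equals
$$(L-1)!\int_{x_1<\dots<x_{L-1}}\prod_{i<j}(x_j-x_i)\,\det[\pi_\ell(x_i)]_{\ell,i=1}^{L-1}\,dx.$$

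First, the integrand is nonnegative, by the argument of (Karlin and McGregor 1959). The phase $\operatorname{arccot}p+\pi\cdot(\text{number of explosions so far})$ is a continuous strong Markov process that starts at 0 and then stays positive. Start independent copies at the times $-x_i$. The inner determinant is the signed probability that their total explosion counts form a permutation of $1,\dots,L-1$. Exchanging the futures of the first two paths to meet cancels all outcomes with a meeting. In the remaining outcomes, a path that starts earlier stays higher, so only the identity permutation occurs.

Second, $\mathbb P(N(x)\ge\ell)>0$ for all $x$ and $\ell$, because lowering the potential by a large constant on $[0,1]$ gives an equivalent law. The strong Markov property at the $\ell$th explosion gives
$$\mathbb P(N(x)\ge\ell+1)\le\mathbb P(N(x)\ge\ell)\,\mathbb P(N(x)\ge1).$$
Thus $\pi_{\ell+1}(x)/\pi_\ell(x)\to0$ as $x\to-\infty$, and the $\pi_\ell$ are linearly independent. The inner determinant is therefore nonzero on a set of positive measure. This proves Lemma 1.

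**Lemma 2.** *Fix $a_-\in(0,1]$. For every $p$ and multi-index $\alpha$, uniformly on $[a_-,c]^k$,*
$$|\partial^\alpha\mu_p|\lesssim n^{|\alpha|/2}\,(n^{-1}\log n)^{p/2}.$$

We use the banded model of (Brooks 2024), which also appears in (Bloemendal and Virág 2016). The singular values of $\mathbf G$ have the law of those of a matrix $\mathbf H$ with independent entries. These are $\mathbf H_{i,i}\sim\sqrt{a_i}\,\chi_{n-i+1}$, $\mathbf H_{i,i-k}\sim\chi_{m-i+1}$, and $\mathbf H_{i,j}\sim N(0,a_i)$ for $i-k<j<i$, with zeros elsewhere. Here $a_i=1$ for $i>k$.

Let $\mathbf B$ have entries $\mathbf B_{i,i}=\sqrt{a_in}$ and $\mathbf B_{i,i-k}=\sqrt m$, and zeros elsewhere. On the band, $|\mathbf H_{i,j}|\le\mathbf B_{i,j}+R$, where $R$ is a maximum of $O(n)$ uniformly subgaussian variables. So $\|\mathbf H\|\le\|\mathbf B\|+(k+1)R$. The first $k$ row sums of $\mathbf B^T\mathbf B$ are at most $cn+m+\sqrt{mn}$, and the others are at most $n+m+2\sqrt{mn}$. Both bounds equal $nc^2$, so $\|\mathbf B\|\le c\sqrt n$.

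In the other direction, $\lambda_\ell$ is at least the corresponding eigenvalue for the last $m-k$ rows of $\mathbf G$, to which (2) applies. Hence every $L^p$ norm of $z_\ell$ is $O(\sqrt{n^{-1}\log n})$.

Finally, applying $\partial^\alpha$ to the density of $\mathbf G$ multiplies it by a product of Laguerre polynomials in the squared row norms, whose $L^2$ norm is $O(n^{|\alpha|/2})$. The Cauchy–Schwarz inequality now proves Lemma 2.

## Expanding the Jacobian of the $k$ spiked Wishart

Define $y(a)=(a-1)/(c-a)^2$, and define $\gamma_q$ by
$$\frac{c^2+sz}{(c-a)^2-(a-1)(z+\kappa z^2)}=\sum_{q\ge0}\gamma_q(a)z^q .$$
Then
$$\gamma_q(a)=\frac{c^2}{(c-a)^2}\,P_q(y(a)),\tag{3}$$
where $P_q$ is a monic polynomial of degree $q$ whose coefficients are bounded in $n$.

**Theorem 1.** *Fix $\eta>0$ and $a_-\in(0,1]$. Let $n^{-1/4+\eta}\le\varepsilon\le\rho$, and give $\mathbb R^L$ the norm*
$$\Big\|\sum_{q<L}v_q\mu_q^0\Big\|=\max_{q<L}\varepsilon^{2q}|v_q|.$$
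*For every $i$, $p$ and $\alpha$, uniformly on $Q=[a_-,c-\varepsilon]^k$,*
$$\Big\|\partial^\alpha\Big(J_{i,p}-\sum_{q=p}^{L-1}\gamma_{q-p}(a_i)\mu_q^0\Big)\Big\|=o(\varepsilon^{2p-2-|\alpha|}),\tag{4}$$
$$\big\|\partial^\alpha(\mu_p-1_{p<L}\,\mu_p^0)\big\|=o(\varepsilon^{2p-|\alpha|}).\tag{5}$$
*In particular, $\|\partial^\alpha J_{i,p}\|\lesssim\varepsilon^{2p-2-|\alpha|}$.*

Here the choice of norm matters. The vector $\mu_q^0$ has Euclidean length of order $n^{-2q/3}$, so (4) resolves $L$ different orders of magnitude in each column.

The proof rests on the exact recursion
$$(c-a_i)^2J_{i,p}=t_i(J_{i,p+1}+\kappa J_{i,p+2})+c^2\mu_p+s\mu_{p+1}-\frac1nE_{i,p},\tag{6}$$
where
$$E_{i,p}=2t_ia_i^2\,\partial_iJ_{i,p}+(2t_i-k+1)a_iJ_{i,p}+\sum_{j\le k,\,j\ne i}a_ia_j\frac{t_iJ_{i,p}-t_jJ_{j,p}}{a_i-a_j}.$$
It comes from a differential equation for the distribution function of $\lambda_\ell$. For $\ell=1$, this is the system of (Muirhead 1970), used in (Hashiguchi et al. 2013). Related equations shared by all the ordered eigenvalues appear in (Davis 1972) without spikes and in (Bloemendal and Virág 2016) in the edge limit. We give a direct derivation for every $\ell$.

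**The recursion.** For a symmetric $m\times m$ matrix $\mathbf X$, let $h(\mathbf X)$ indicate that $\mathbf X$ has fewer than $\ell$ positive eigenvalues. Let $\nabla$ be the matrix of derivatives $\nabla_{ij}=\frac12(1+\delta_{ij})\partial/\partial\mathbf X_{ij}$. By Sylvester's law of inertia, $h$ is invariant under congruence. Differentiating this invariance gives $\mathbf X\nabla h=0$ in the sense of distributions.

Let $\mathbf W_0$ be the Wishart matrix without spikes, and put $u(\mathbf Y)=\mathbb Eh(\mathbf W_0-\mathbf Y)$ and $\mathbf S=\mathbf Y\nabla u$. The invariance gives
$$\mathbb E[\mathbf W_0(\nabla h)(\mathbf W_0-\mathbf Y)]=-\mathbf S.$$
Gaussian integration by parts gives $\mathbb E[\mathbf W_0\phi]=n\,\mathbb E[\phi]\,\mathbf I+2\,\mathbb E[\mathbf W_0\nabla\phi]$ for $\phi=\phi(\mathbf W_0)$. Hence
$$\mathbb E[\mathbf W_0h(\mathbf W_0-\mathbf Y)]=nu\mathbf I-2\mathbf S.$$
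Taking the divergence of row $i$ in $\mathbf Y$ yields
$$\mathbf S_{ii}=n\nabla_{ii}u-2\sum_r\nabla_{ri}\mathbf S_{ir}.$$
These are identities of distributions in $\mathbf Y$. The last holds pointwise for positive definite $\mathbf Y$, where $u$ is smooth.

Now $\mathbf S$ is equivariant under orthogonal conjugation. At $\mathbf Y=\operatorname{diag}(w)$ it is diagonal, with entries $S_r=w_r\,\partial u/\partial w_r$, and $2\nabla_{ri}\mathbf S_{ir}=(S_i-S_r)/(w_i-w_r)$ for $r\neq i$. So
$$S_i=\frac{nS_i}{w_i}-2\frac{\partial S_i}{\partial w_i}-\sum_{r\ne i}\frac{S_i-S_r}{w_i-w_r}.$$
Take $w_r=x/a_r$, so that $u=\mathbb P(\lambda_\ell\le x)$, and write $u_i=\partial_iu$. Then $S_i=-a_iu_i$ for $i\le k$, and $\sum_{r\le m}S_r=x\,\partial_xu$. Use the latter to eliminate the terms with $r>k$, and multiply by $t_iw_i$. This gives
$$2t_ia_i^2\,\partial_iu_i+\big[(n+2)a_it_i+(m-k+1)a_i-t_ix\big]u_i+\sum_{j\le k,\,j\ne i}a_ia_j\frac{t_iu_i-t_ju_j}{a_i-a_j}+x\,\partial_xu=0.$$
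Integrate in $x$ against $-\Phi'(x)$, where $\Phi=nz^{p+1}/(p+1)$. Using (1) and the identity $a_it_i+\rho^2a_i-c^2t_i=(c-a_i)^2$, we obtain (6). Coinciding values of the $a_r$ are covered by continuity.

**The bounds.** Let $\theta=1/(\varepsilon^2\sqrt n)\le n^{-2\eta}$, and define
$$X(p,r)=\max_{i,\ |\alpha|\le r}\ \sup_Q\ \varepsilon^{|\alpha|+2-2p}\|\partial^\alpha J_{i,p}\|,\qquad X(-1,r)=0.$$
By (2) and Lemma 1, the coordinates of any vector satisfy $|v_q|\lesssim n^{2q/3}|v|$. In particular, $\|\mu_p^0\|=o(\varepsilon^{2p})$ for $p\ge L$. Lemma 2 then gives the crude bound
$$X(p,r)\lesssim n^{L+1}\theta^p(\varepsilon\theta)^{-r}.\tag{7}$$
Since $\partial_i\mu_p=(p/n)J_{i,p-1}$ and $Q$ contains $(1,\dots,1)$,
$$\varepsilon^{|\alpha|-2p}\|\partial^\alpha(\mu_p-\mu_p^0)\|\lesssim\theta^2X(p-1,|\alpha|).\tag{8}$$
By symmetry, the quotient in $E_{i,p}$ is the average of $(\partial_i-\partial_j)(t_iJ_{i,p})$ over the segment from $a$ to the point with $a_i$ and $a_j$ exchanged. This segment lies in $Q$, so
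$$\varepsilon^{|\alpha|-2p}\|\partial^\alpha E_{i,p}/n\|\lesssim\varepsilon\theta^2X(p,|\alpha|+1).\tag{9}$$

Divide (6) by $(c-a_i)^2$ and differentiate. The $j$th derivative of $(c-a_i)^{-2}$ is $O(\varepsilon^{-2-j})$ on $Q$, so
$$X(p,r)\lesssim1+X(p+1,r)+X(p+2,r)+\theta^2X(p-1,r)+\varepsilon\theta^2X(p,r+1).$$
When (7) is inserted on the right, each of the last four terms gains at least a factor $\theta$ over the bound (7) for $X(p,r)$. By induction on $N$,
$$X(p,r)\lesssim1+n^{L+1}\theta^{N+p}(\varepsilon\theta)^{-r}\qquad\text{for all }N,p,r.$$
Taking $N$ large gives $X(p,r)\lesssim1$, and (5) follows from (8).

The sums in (4) satisfy (6) exactly if $E_{i,p}$ is dropped and each $\mu_p$ is replaced by $1_{p<L}\mu_p^0$. Define $X'$ as we defined $X$, but for the differences in (4). By (5) and (9),
$$X'(p,r)\lesssim X'(p+1,r)+X'(p+2,r)+o(1).$$
For fixed $r$ and large $p$, we have $X'(p,r)=X(p,r)=o(1)$ by (7). Downward induction on $p$ gives (4). This proves Theorem 1.

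## Fitting away from the threshold

**Theorem 2.** *Let $L=k$, and let $I\subset(0,1+\rho_0)$ be a compact interval. For all large $n$:*

1. *If $1-\rho_0\notin I$, then $F(a)=F(a')$ with $a,a'\in I^k$ implies that $a'$ is a permutation of $a$.*
2. *If $k\ge2$ and $1-\rho_0$ is interior to $I$, then this implication fails.*

The first case covers all compact intervals in $[1,1+\rho_0)$, and it allows repeated spikes.

Apply Theorem 1 with $\varepsilon$ fixed, and let $\Gamma_q$ be an antiderivative of $\gamma_q$. Up to a constant, the $q$th coordinate of $n\mu_1(a)$ is $\sum_i\Gamma_q(a_i)+R_q(a)$, where $R_q$ is symmetric and tends to zero in $C^{2k+1}(I^k)$. Set
$$D=\max_{q<k}\Big|\sum_i\Gamma_q(a_i)-\sum_i\Gamma_q(a_i')\Big|.$$
For the first case, we claim that every smooth $\phi$ satisfies
$$\Big|\sum_i\phi(a_i)-\sum_i\phi(a'_i)\Big|\lesssim\|\phi\|_{C^k}\,D.\tag{10}$$

The difference on the left is $\int_I\phi'\nu\,dx$, where $\nu(x)=\#\{i:a_i>x\}-\#\{i:a_i'>x\}$. This integer-valued function has total variation at most $2k$, so it changes sign at most $k-1$ times. Since
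$$y'(x)=\frac{x-1+\rho}{(c-x)^3}$$
is bounded away from zero on $I$, we may write $\phi'(x)=\psi(y(x))/(c-x)^2$ with $\|\psi\|_{C^{k-1}}\lesssim\|\phi\|_{C^k}$.

Let $\omega$ be the monic polynomial whose roots are the values of $y$ at the sign changes of $\nu$. Let $\psi_0$ interpolate $\psi$ at these roots. Then $\psi_0$ has coefficients $O(\|\phi\|_{C^k})$, and $|\psi-\psi_0|\lesssim\|\phi\|_{C^k}|\omega|$. Also, $\omega(y)\nu$ has constant sign. By (3),
$$\int_I y^q\,\nu\,(c-x)^{-2}\,dx=O(D)\qquad\text{for } q<k.$$
Applying this to $\psi_0$ and to $\omega$ proves (10).

Next, extend $R_q$ to $\mathbb R^k$ with fixed compact support and with $C^{2k+1}$ norm $o(1)$. Then $\int(1+|\xi|)^k|\widehat R_q(\xi)|\,d\xi=o(1)$. In the Fourier inversion formula on $I^k$, we may replace $e^{\mathrm i\xi\cdot a}$ by its average over permutations of $a$. By inclusion–exclusion, this average is a fixed polynomial in the bounded sums $\sum_je^{\mathrm i\zeta a_j}$, where $\zeta$ runs over the subset sums of the coordinates of $\xi$. So (10) gives
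$$|R_q(a)-R_q(a')|=o(1)\,D$$
uniformly in $a,a'$. If $F(a)=F(a')$, then $D\le o(1)D$, and so $D=0$ for large $n$. By (10), $a'$ is a permutation of $a$.

For the second case, write $y_i=y(a_i)$. By (3) and (4), the determinant of the coordinates of $J_{1,0},\dots,J_{k,0}$ is
$$\prod_i\frac{c^2}{(c-a_i)^2}\prod_{i<j}(y_j-y_i)+o(1).$$
The limit of $y$ has a strict minimum at $1-\rho_0$. Choose $a_1>\dots>a_k$ just above this point. Then move $a_k$ below it, to where $y_k$ slightly exceeds $y_{k-1}$. The product changes sign, so $F$ is not injective on the ordered points of $I^k$. This proves Theorem 2.

## Fitting near the threshold

**Theorem 3.** *Let $k\ge5$ and fix $1+\rho_0>a_2>\dots>a_k>1$. Put*
$$a_1=c-\tau n^{-2/(2k-1)},\qquad g(y)=y\sqrt{1+4\rho y},\qquad K=2c^4\rho^{k-2}\,\big|g[y_2,\dots,y_k]\big|,$$
*where $y_i=y(a_i)$, the brackets denote a divided difference, and $\tau$ ranges over a compact subset of $(0,\infty)$. Then $K$ has a positive limit, and for all large $n$:*

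1. *If $L=k$, there is $A_n\ne0$, independent of $\tau$, such that uniformly in $\tau$*
$$\det DF(a)=A_n\tau^{-2k}\Big(1+\frac{(-1)^kK}{\tau^{2k-1}}+o(1)\Big).$$
2. *If $L=k$, then $F$ is not injective on $\{a_1>\dots>a_k>1\}$. For odd $k$, it is not injective on $\{c>a_1>\dots>a_k>1\}$.*
3. *If $L=k+1$, then $DF(a)$ has rank $k$ at all the points in part 1.*

For odd $k$, the determinant thus changes sign at $\tau=K^{1/(2k-1)}+o(1)$. For $k=5$, letting $a_2,\dots,a_5$ tend to 1 gives $K=4c^4\rho^5$. At $\rho=1$ this is the example in the Introduction.

Apply Theorem 1 with $\varepsilon=c-a_1$, which is allowed because $2/(2k-1)<1/4$. From now on, all vectors and their derivatives are evaluated at the given point $a$. By (5), the vectors $\mu_0,\dots,\mu_{L-1}$ form a basis. The change of basis from the $\mu_q^0$ is $\mathbf I+o(1)$ in the norm $\|\cdot\|$. Rescale this basis to
$$e_q=(\rho/\varepsilon^2)^{\max(q-k+2,\,0)}\mu_q,\qquad 0\le q<L,$$
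and let $|v|_*$ be the largest absolute coordinate of $v$ in the basis $(e_q)$. Then $|v|_*\lesssim\varepsilon^{4-2k}\|v\|$. Since $n^{-2}$ is of order $\varepsilon^{2k-1}$,
$$\|v\|\lesssim\varepsilon^{-2}\quad\text{implies}\quad|v|_*\lesssim n^2\varepsilon.\tag{11}$$
Below, $o(1)$ for a vector refers to $|\cdot|_*$. We write $v\equiv v'$ if $v-v'$ is a scalar multiple of $J_{1,0}$ plus $o(1)$.

**First, we bound the columns with $i\ge2$.** Here $c-a_i$ is bounded below. Inserting the bounds of Theorem 1 on the right of (6) gives the improvement
$$\|\partial^\alpha J_{i,p}\|\lesssim\varepsilon^{2p-|\alpha|}.$$
Hence $J_{i,p}$ and $\partial_iJ_{i,p}$ are $o(1)$ for $p\ge k-1$. The same holds for $\mu_p$, and $|\mu_p|_*\lesssim1$ for all $p$.

The spikes are separated and $\partial_iJ_{j,p}=\partial_jJ_{i,p}$. It follows that $E_{i,p}$, $\partial_iE_{i,p}$ and $n\,\partial_i\mu_p$ all have norm $\|\cdot\|\lesssim\varepsilon^{-2}$. Apply (11) to these terms in (6) and in its derivative with respect to $a_i$. Downward induction on $p$ gives
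$$|J_{i,p}|_*+|\partial_iJ_{i,p}|_*\lesssim n\varepsilon\qquad(i\ge2).$$
So every term of $E_{i,p}/n$ is $o(1)$ except the one containing $J_{1,p}$:
$$-\frac1nE_{i,p}=\frac{C_i}nJ_{1,p}+o(1),\qquad C_i=\frac{a_ia_1t_1}{a_i-a_1}.\tag{12}$$

**Second, we reduce this remaining term modulo the first column.** Put
$$V=\frac{2a_1^2}{n^2}\,\partial_1J_{1,0},$$
which satisfies $|V|_*\lesssim1$. Apart from the derivative term at $p=0$, all terms of $E_{1,p}$ have norm $\|\cdot\|\lesssim\varepsilon^{-2}$. By (11), $E_{1,p}/n^2=1_{p=0}\,t_1V+o(1)$. With $x_p=J_{1,p}/n$, the recursion (6) for $i=1$ becomes
$$x_{p+1}+\kappa x_{p+2}=\frac{\varepsilon^2}{t_1}x_p+1_{p=0}V+o(1).$$
Here $x_0\equiv0$, and $x_p=o(1)$ for $p\ge k$ by Theorem 1. The equations for $0\le p\le k-2$ form a linear system in $x_1,\dots,x_{k-1}$ whose matrix is unitriangular up to $O(\varepsilon^2)$. Therefore $x_1\equiv V$, and $x_p\equiv0$ for $p\ne1$.

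Substitute this into (12), and solve (6) downward from $p=k-2$. For $i\ge2$ we obtain
$$J_{i,0}\equiv\frac{c^2}{(c-a_i)^2}\Big(\sum_{q=0}^{k-2}P_q(y_i)\,e_q+\frac{y_iC_i}{c^2}\,V\Big).\tag{13}$$
Since $\sqrt{1+4\rho y_i}=(\rho+t_i)/(\rho-t_i)$ and $c-a_i=\rho-t_i$, the last coefficient is
$$\frac{y_iC_i}{c^2}=-\frac12\,g(y_i)+\Big(\frac\rho c-\frac12\Big)y_i+o(1).\tag{14}$$

**Third, we evaluate $J_{1,0}$ and $V$.** By (3),
$$\gamma_q(a_1)\sim c^2\rho^q\varepsilon^{-2q-2},\qquad\gamma_q'(a_1)\sim2(q+1)c^2\rho^q\varepsilon^{-2q-3}.$$
So (4) gives
$$J_{1,0}=c^2\rho^{k-2}\varepsilon^{2-2k}\Big(\sum_{q=k-2}^{L-1}e_q+o(1)\Big),\qquad V=\frac{4c^4\rho^{k-2}}{\tau^{2k-1}}\sum_{q=k-2}^{L-1}(q+1)e_q+o(1).\tag{15}$$

Let $L=k$. Then (15) gives $V\equiv-4c^4\rho^{k-2}\tau^{1-2k}e_{k-2}$. After column operations, only the first column has a nonvanishing $e_{k-1}$ coordinate in the limit. Expand the determinant along that coordinate, and remove the factors $c^2/(c-a_i)^2$. By (13), (14) and row operations, what remains is $o(1)$ plus the determinant with columns
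$$\big(1,\ y_i,\ \dots,\ y_i^{k-3},\ \ y_i^{k-2}+2c^4\rho^{k-2}\tau^{1-2k}g(y_i)\big)^T,\qquad i=2,\dots,k.$$
This determinant equals
$$\prod_{2\le i<j\le k}(y_j-y_i)\cdot\Big(1+2c^4\rho^{k-2}\tau^{1-2k}\,g[y_2,\dots,y_k]\Big).$$
The $y_i$ have distinct positive limits. The scalings of $J_{1,0}$ and $e_{k-1}$ contribute $\varepsilon^{-2k}$, and $\det[\mu_q]\sim\det[\mu_q^0]\ne0$. Finally,
$$4\rho\,g(y)=(1+4\rho y)^{3/2}-(1+4\rho y)^{1/2},$$
so $(-1)^jg^{(j)}>0$ on $[0,\infty)$ for every $j\ge2$. The divided difference has order $k-2$, and hence a nonzero limit of sign $(-1)^k$. This proves part 1, and with it part 2 for odd $k$.

For even $k\ge6$, we add one large spike. Let $\mathbf U$ be the matrix of eigenvectors of $\mathbf W$. Under the reparametrization used in (Brooks 2024),
$$\frac{\partial\lambda_\ell^s}{\partial(a_r^s)}=\frac{\lambda_\ell^s\,\mathbf U_{r,\ell}^2}{a_r^s}\le\Big(\frac{\mathbf W_{r,r}}{a_r}\Big)^s,$$
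and the bound is integrable and does not depend on $a$. Fix $m,n$ and let $a_1\to\infty$. With respect to $a_1^s$, the derivative of $\mathbb E\lambda_1^s$ has a positive limit, while those of the other expectations tend to zero.

The other eigenvalues and eigenvectors converge almost surely to those of the Schur complement of $\mathbf W_{1,1}$. That complement is a spiked Wishart matrix with dimensions $m-1,n-1$ and spikes $a_2,\dots,a_k$. By dominated convergence, the Jacobian tends to a block triangular matrix whose lower block is the Jacobian of this smaller model. The determinant of that block takes both signs by the odd case. So $\det DF$ takes both signs for large $a_1$, which completes part 2.

For part 3, let $L=k+1$, and consider a nontrivial linear relation among the limits of the normalized columns in (13) and (15). It must involve some of the columns $2,\dots,k$. The coordinates $e_0,\dots,e_{k-3}$ force their coefficients to be proportional to the weights of the divided difference at $y_2,\dots,y_k$. By (14), their combination then contains a nonzero multiple of $V$, so its last two coordinates are a nonzero multiple of $(k,k+1)$. Those of the first column are $(1,1)$, so there is no such relation. This proves Theorem 3.

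## Discussion

For $k\ge5$ and large matrices, there are targets for which the least squares fit of $k$ spikes to the top $k$ expected singular values has two different solutions with zero error. This occurs at every limiting aspect ratio, including the pseudo-Wishart case $m>n$. It is a property of the exact expectations, so drawing more samples cannot remove it. At the singular points found for odd $k$, fitting one more singular value restores full rank.

The demonstration in (Brooks 2024) uses distinct spikes well above the threshold, where this difficulty does not arise. Indeed, the expected sums of the top singular values are convex in the standard deviations. Their convergence after scaling (Baik and Silverstein 2006) therefore implies that the Jacobian converges to a positive diagonal matrix there.

Below the threshold, the fit is poorly conditioned even where it is unique. By (2) and (4), the singular values of the Jacobian at fixed distinct spikes in $(1,1+\rho_0)$ have relative sizes $1,n^{-2/3},\dots,n^{-2(k-1)/3}$. A close match of the top expected singular values is therefore weak evidence that such spikes have been recovered.

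Our results are asymptotic, and we have not estimated how large $n$ must be. We also leave two questions open. The first is whether uniqueness holds over all spikes larger than 1 when $k=2,3,4$. The second is whether the full list of expected singular values determines the spikes outside the range of the first part of Theorem 2.
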